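\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\title{Carath\'eodory Sampling in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carath\'eodory sampling replaces an empirical measure by $n+1$ weighted atoms that reproduce $n$ expectations, such as the gradient of a loss at one parameter. Its value for optimization depends on the expectations that were not matched. We study how well additional atoms control these. First, for every $k\ge1$, a measure with $n+k$ atoms can keep the $n$ expectations exact and attain Maurey's $k$-sample rate in every normed space of nontrivial type. Second, we compare an exact measure with $m$ atoms to an independent sample of the same size from the same data, in all seminorms at once. The optimal ratio of the errors has order $m/(m-n)$ for every $m>n$. For large $m/n$ it exceeds $1$ by $\sqrt{n/m}$, up to a logarithm, and a polynomial-time algorithm attains our bound. Third, we treat nonlinear statistics and dependent samples. Every law with Gaussian concentration is a mixture of Carath\'eodory measures of small radius. For minibatches of size $k$ the radius is $O(\sqrt{nk})$, which is optimal.
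\end{abstract}

\section{Introduction}
Consider the minimization of an empirical risk
\[
L^\mu(\theta)=\sum_{i=1}^N\mu_iL_\theta(z_i),\qquad\theta\in\R^n,
\]
with $N$ much larger than $n$. Cosentino, Oberhauser and Abate~\cite{COA} proposed to replace $\mu$ by a probability vector $w$ with $n+1$ nonzero entries and $\nabla L^w(\theta_0)=\nabla L^\mu(\theta_0)$. One then descends on $L^w$ until a control statistic asks for a new $w$.

This saves work only if $w$ approximates quantities it was not built to match, such as the gradients and Hessians throughout a region around $\theta_0$. Each such error is a seminorm of $w-\mu$, and the theorems of Carath\'eodory and Tchakaloff give no rate for any of them. A random minibatch matches nothing exactly, but its error is well understood in many seminorms. We ask how many atoms a positive measure needs in order to have both properties.

\subsection{Related Literature}
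Exact positive reductions go back to Tchakaloff~\cite{Tch} and can be computed by recombination~\cite{LL}. The error on unmatched functions has been studied in reproducing kernel Hilbert spaces~\cite{HOL}. Recent work treats positive exact rules on random nodes~\cite{BNT,NSU}.

Without exactness, Maurey's lemma~\cite{Pis} approximates a point of a convex hull by $k$ sampled points, with error $O(k^{1/p-1})$ in a space of type $p$. Reis and Rothvoss~\cite{RR} obtain such bounds by repeated halving. For Hilbert norms, the Gelfand width estimate of Carl and Pajor~\cite{CP} can be combined with exact constraints, at the cost of a factor $\sqrt{\log(N/k)}$.

Random walks that preserve linear constraints appear in the cube method~\cite{DT} and in discrepancy theory~\cite{LM}. Closest to our setting is Bansal's rounding~\cite{Ban}. It preserves constraints that leave a constant fraction of the dimensions free, and it satisfies Bernstein's inequality for each linear functional up to a constant. Our bounds concern suprema over arbitrary classes and allow the constraints to use almost all dimensions. Other recent comparisons with independent variables are~\cite{vH,Erc}.

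We borrow the sticky walk from~\cite{LM}. Completing a martingale to a Brownian motion is a device of Maurey; see~\cite{EL}. Our last theorem is in the spirit of the localization lemma~\cite{LS} and of Gromov's waist inequality~\cite{Gro}, with concentration as its only hypothesis.

\subsection{Contribution}
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{th:maurey} joins the theorems of Carath\'eodory and Maurey: $n$ atoms pay for exactness, and the other $k$ give the worst-case rate of $k$ independent samples. The construction does not depend on the norm, and $k$ may be much smaller than $n$.
\item Theorem~\ref{th:ratio} compares with an independent sample from the given $\mu$. The best ratio $\rho(n,m)$ between the errors of $m$ exact atoms and $m$ independent points satisfies
\[
\max\Big\{\frac m{m-n},\ 1+c\sqrt{\frac nm}\Big\}\le\rho(n,m)\le\frac m{m-n}\Big(1+C\sqrt{\frac nm}\,\log\frac{em}n\Big).
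\]
The main step writes the endpoint of a constrained walk as a signed combination of conditional expectations of two Bernoulli samples.
\item Theorem~\ref{th:local} is a local form of Tchakaloff's theorem for $n$ arbitrary statistics of any concentrated law. It covers sampling without replacement, Markov chains and determinantal samples. The proof applies the Yao--Yao partition to Lagrange multipliers.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:back} fixes notation and collects tools. Section~\ref{sec:nk} proves (i) and applies it to logistic regression and LASSO. Sections~\ref{sec:ratio} and~\ref{sec:local} prove (ii) and (iii).

\section{Recombination and Random Samples}\label{sec:back}
Throughout, $C$ and $c$ are positive universal constants whose values may change. We fix a probability vector $\mu$ with $N$ positive entries and a matrix $A\in\R^{n\times N}$, $n\ge1$, whose rows are the functions to be matched. We write $\delta_i$ for the $i$th unit vector and $u\circ v$ for the entrywise product.

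A \emph{reduction} of $\mu$ is a probability vector $w$ with $Aw=A\mu$. Its \emph{atoms} are its nonzero entries. The reductions form a polytope whose vertices have at most $n+1$ atoms; this is the discrete Tchakaloff theorem. A random reduction is \emph{unbiased} if $\EE w=\mu$.

Let $\|\cdot\|$ be a seminorm on $\R^N$. For a probability vector $\nu$, let $\hat\nu_r$ be the empirical measure of $r$ independent draws from $\nu$, and put
\[
e_r(\nu)=\EE\|\hat\nu_r-\nu\|,\qquad e_r=e_r(\mu),\qquad M_r=\sup_\nu e_r(\nu).
\]
By Jensen's inequality, $e_r(\nu)$ is nonincreasing in $r$ and $re_r(\nu)$ is nondecreasing.

The \emph{sticky Brownian motion} $U_t$ in a polytope of a Euclidean space runs as a standard Brownian motion in the smallest face that contains it. When it reaches the relative boundary of that face, it continues in the new face. It is a bounded martingale. Let $D_t$ be the dimension of its face at time $t$.

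\begin{lemma}\label{lem:sticky}
We have $t\,\EE D_t\le\EE|U_t|^2-|U_0|^2$. Moreover, $\EE\psi(U_t-U_0)\le\EE\psi(\sqrt t\,g)$ for every convex $\psi$, where $g$ is a standard Gaussian vector.
\end{lemma}
\begin{proof}
Write $dU=P_t\,dW$, where $P_t$ is an orthogonal projection of rank $D_t$. The first claim follows from It\^o's isometry, since $D_t$ is nonincreasing. For an independent Brownian motion $W'$, the process $\int P\,dW+\int(\mathrm{Id}-P)\,dW'$ is a Brownian motion. Its conditional mean given $W$ is $U_t-U_0$, so Jensen's inequality gives the second claim.
\end{proof}

We use two decomposition theorems. Below, $\xi$ is a vector of independent random signs.

\begin{theorem}[Bednorz--Lata\l a~\cite{BL}]\label{th:BL}
Let $\cF\subset\R^N$ be bounded and $b=\EE\sup_{f\in\cF}\langle f,\xi\rangle$. Then $\cF\subset\cF_1+\cF_2$, where $\EE\sup_{\cF_1}\langle f,g\rangle\le Cb$ and $\sup_{\cF_2}\|f\|_1\le Cb$.
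\end{theorem}

\begin{theorem}[Bednorz--Martynek~\cite{BM}; {\cite[Theorem 6.8.3]{Tal}}]\label{th:BM}
Let $\cF$ be a class of centred functions in $L^2(\nu)$, let $Z_1,\dots,Z_r$ be independent with law $\nu$, and let $S=\EE\sup_{f\in\cF}|\sum_jf(Z_j)|$. Then $\cF\subset\cF_1+\cF_2$, where
\[
\gamma_2(\cF_1,L^2(\nu))\le CS/\sqrt r,\qquad\EE\sup_{f\in\cF_2}\sum_j|f(Z_j)|\le CS.
\]
\end{theorem}
The functional $\gamma_2$ enters only through the chaining bound $\EE\sup_{\cF_1}\langle f,g\rangle_{L^2(\nu)}\le C\gamma_2(\cF_1,L^2(\nu))$.

\section{Recombination with $n+k$ Atoms}\label{sec:nk}
\paragraph{One round.}
Let $\nu$ be a reduction. In the space $L^2(\nu)$ of functions on its support, consider
\[
V(\nu)=\Big\{u:\ \sum_i\nu_iu_i=0,\ A(\nu\circ u)=0\Big\},\qquad d(\nu)=\dim V(\nu).
\]
Then $\nu$ has at most $d(\nu)+n+1$ atoms. If $d=d(\nu)\ge1$, run the sticky Brownian motion in $\{u\in V(\nu):\|u\|_\infty\le1\}$ from $0$ for time $2/d$, using the inner product of $L^2(\nu)$. Call the endpoint $U$. Then $\nu'=\nu\circ(1+U)$ is a reduction with mean $\nu$.

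\paragraph{The method.}
Start from $\mu$, perform rounds as long as $d(\nu)\ge k$, and return the last reduction.

\begin{theorem}\label{th:maurey}
For every integer $k\ge1$, the method returns an unbiased reduction $w$ with at most $n+k$ atoms such that, for every seminorm,
\[
\EE\|w-\mu\|\le C\sum_{j\ge0:\ 2^jk\le N}M_{2^jk}.
\]
\end{theorem}
\begin{proof}
We first show that a round lowers the dimension. Since $\|U\|_{L^2(\nu)}\le1$, Lemma~\ref{lem:sticky} shows that the dimension $D$ of the final face satisfies $\EE D\le d/2$. Let $d_\pm$ be the dimension of
\[
V_\pm=\{u\in V(\nu):u_i=0\text{ whenever }U_i=\pm1\}.
\]
The final face is parallel to $V_+\cap V_-$, so $D\ge d_++d_--d$. The law of $U$ is symmetric, hence $\EE d_-=\EE d_+\le3d/4$. The atoms deleted in the round are those with $U_i=-1$, so $d(\nu')=d_-$. Thus
\begin{equation}\label{eq:dim}
d(\nu')\le d,\qquad\EE\,d(\nu')\le3d/4.
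\end{equation}

Next we bound the error of a round. The seminorm is a supremum of linear functionals over a bounded symmetric set. Centre each of them under $\nu$, and call the resulting class $\cF$. Centring does not change their values on vectors of total mass zero. Hence $\|\nu'-\nu\|=\sup_{\cF}\langle f,U\rangle_{L^2(\nu)}$, and Theorem~\ref{th:BM} applies with $r=d$ and $S=d\,e_d(\nu)$. By Lemma~\ref{lem:sticky},
\[
\EE\sup_{\cF_1}\langle f,U\rangle_{L^2(\nu)}\le\sqrt{2/d}\cdot CS/\sqrt d\le Ce_d(\nu).
\]
Since $|U_i|\le1$, we also have
\[
\sup_{\cF_2}\langle f,U\rangle_{L^2(\nu)}\le\sup_{\cF_2}\sum_i\nu_i|f_i|\le CS/d=Ce_d(\nu).
\]
Therefore $\EE\|\nu'-\nu\|\le CM_d$.

Suppose the dimension enters $[2^jk,2^{j+1}k)$. By~\eqref{eq:dim} and Markov's inequality, it is still there after $i$ further rounds with probability at most $2(3/4)^i$. The expected number of rounds started in this range is thus at most $8$, and each has conditional expected error at most $CM_{2^jk}$. Summing over $j$ proves the bound and shows that the method stops almost surely. At that point $d(w)\le k-1$, so $w$ has at most $n+k$ atoms. It is unbiased by optional stopping.
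\end{proof}

\begin{corollary}\label{cor:type}
Let $v_1,\dots,v_N$ lie in the unit ball of a normed space of type $p\in(1,2]$, with type constant $T_p$. The same reduction satisfies
\[
\EE\Big\|\sum_i(w_i-\mu_i)v_i\Big\|\le\frac{CT_p}{p-1}\,k^{1/p-1}.
\]
\end{corollary}
\begin{proof}
Symmetrization gives $M_r\le2T_pr^{1/p-1}$. Sum the geometric series.
\end{proof}

The count $n+k$ cannot be improved in general. Given any approximation problem, add $n$ atoms of negligible mass and match their indicator functions. Every reduction contains these atoms, which leaves $k$ for the original problem.

\subsection{A first application: logistic regression and LASSO}
Let $L_\theta(z_i)=\varphi_i(\langle a_i,\theta\rangle)$ with $|a_i|\le1$, $0\le\varphi_i''\le1$ and $|\varphi_i'''|\le1$. This includes the logistic and squared losses. Let $\Theta$ be a compact convex subset of the centred ball of radius $b$, and let $J:\R^n\to\R$ be a convex penalty. Suppose that $L^\mu+J$ is $\alpha$-strongly convex on $\Theta$, with minimizer $\theta^\star$ there.

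\begin{corollary}\label{cor:glm}
Let $A$ consist of the gradients at $\theta_0\in\Theta$, and let $k\ge C(1+b)^2/\alpha^2$. With probability at least $9/10$, every minimizer $\theta_1$ of $L^w+J$ on $\Theta$ satisfies $|\theta_1-\theta^\star|\le\frac12|\theta_0-\theta^\star|$.
\end{corollary}
\begin{proof}
Use the seminorm
\[
\|v\|=\sup_{\theta\in\Theta,\ |u|\le1}\Big|\sum_iv_i\,\varphi_i''(\langle a_i,\theta\rangle)\langle a_i,u\rangle^2\Big|.
\]
The map $(s,t)\mapsto\varphi_i''(s)t^2$ is $3$-Lipschitz on $\R\times[-1,1]$. Symmetrization and vector contraction~\cite{Mau} give $M_r\le C(1+b)/\sqrt r$. By Theorem~\ref{th:maurey} and Markov's inequality, with probability at least $9/10$ the Hessian of $\Phi=L^w-L^\mu$ has norm at most $\alpha/3$ throughout $\Theta$. Since $\nabla\Phi(\theta_0)=0$, the optimality conditions and strong convexity give
\[
\alpha|\theta_1-\theta^\star|\le|\nabla\Phi(\theta_1)|\le\tfrac\alpha3\big(|\theta_1-\theta^\star|+|\theta_0-\theta^\star|\big).\qedhere
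\]
\end{proof}
For fixed $\alpha$ and $b$, the number of additional atoms depends on neither $n$ nor $N$.

\section{Recombination against a Sample of the Same Size}\label{sec:ratio}
Theorem~\ref{th:maurey} uses the worst measure on the data. We now compare with a sample from $\mu$ itself. For integers $m>n$, let $\rho(n,m)$ be the infimum of the numbers $\rho$ with the following property: for all $N$, $\mu$ and $A$, there is an unbiased reduction $w$ with at most $m$ atoms such that
\[
\EE\|w-\mu\|\le\rho\,\EE\|\hat\mu_m-\mu\|\qquad\text{for every seminorm.}
\]

\begin{theorem}\label{th:ratio}
For all $m>n\ge1$,
\[
\max\Big\{\frac m{m-n},\ 1+c\sqrt{\frac nm}\Big\}\le\rho(n,m)\le\frac m{m-n}\Big(1+C\sqrt{\frac nm}\,\log\frac{em}n\Big).
\]
The lower bounds also hold for biased reductions chosen with knowledge of the seminorm.
\end{theorem}

Theorems~\ref{th:BL} and~\ref{th:BM} lose constant factors, so a ratio close to $1$ needs a different argument. For $x\in(0,1]^N$, a \emph{Bernoulli sample} of $x$ is a vector of independent $\{0,1\}$-valued coordinates with mean $x$.

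\begin{proposition}\label{prop:round}
Let $x\in(0,1]^N$, $k=\sum_ix_i$, $\varepsilon\in(0,1/2]$ and $n'=n\log(e/\varepsilon)$. There is a random $X\in[0,1]^N$ with $AX=Ax$, $\sum_iX_i=k$ and at most
\begin{equation}\label{eq:count}
k+Cn'+C\sqrt{n'k\log(2+k/n')}
\end{equation}
nonzero entries. It can be coupled with two Bernoulli samples $B,B'$ of $x$, not independent of each other, so that
\begin{equation}\label{eq:id}
(1-\varepsilon)X=\EE[B-\varepsilon B'\mid X].
\end{equation}
\end{proposition}

\subsection{Hidden noise}
A walk that preserves linear constraints omits the noise in a few directions. Restoring that noise makes its coordinates orthogonal, but may push them above $1$. The following lemma stops them in time and cancels the resulting error exactly.

\begin{lemma}\label{lem:hidden}
Let $\lambda>0$, $\kappa\ge1$ and $e^{-\lambda\kappa}\le\varepsilon<1$. Let $W$ be a Brownian motion in $\R^N$. Let $P_t$ be orthogonal projections and $v_i(t)$ bounded processes, all predictable for $W$. Put
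\[
dX_i=X_iv_i\,(P\,dW)_i,\qquad X(0)=x,\qquad s_i(t)=\int_0^tv_i^2(1-P_{ii})\,du.
\]
Suppose that, for each $i$, either $v_i\equiv0$ or $X_ie^{\lambda+\kappa s_i}\le1$ on $[0,T]$. Then~\eqref{eq:id} holds for $X=X(T)$ and suitable Bernoulli samples $B,B'$.
\end{lemma}
\begin{proof}
Take an independent Brownian motion $W'$ and put
\[
H_i(t)=\exp\Big(\int_0^tv_i\,((\mathrm{Id}-P)\,dW')_i-\tfrac12s_i(t)\Big),\qquad Y_i=X_iH_i.
\]
Then $dY_i=Y_iv_i\,d\bar W_i$, where $\bar W=\int P\,dW+\int(\mathrm{Id}-P)\,dW'$ is a standard Brownian motion. Let $T_i$ be the first time at which $\log H_i=\lambda+\kappa s_i$. Up to time $T_i\wedge T$ we have $0\le Y_i\le1$.

Let $t_i\le T_i\wedge T$ be any stopping times. The stopped coordinates of $Y$ have zero covariation, so their product over any index set is a bounded martingale. Given the stopped values, draw independent bits with means $Y_i(t_i)$. The product of the bits over a set $J$ has mean $\prod_{i\in J}x_i$, so the bits form a Bernoulli sample of $x$. Let $B$ be the sample obtained from $t_i=T_i\wedge T$.

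Now condition on $W$, which fixes $X$, $v$, $P$ and $s$. By optional stopping,
\begin{equation}\label{eq:tilt}
\EE[Y_i(t_i)\mid W]=\EE[X_i(t_i)H_i(T)\mid W]=\tilde\EE_i\,X_i(t_i),
\end{equation}
where $\tilde\PP_i$ has density $H_i(T)$ with respect to the conditional law. Under $\tilde\PP_i$ we have $\log H_i=\beta(s_i)+s_i/2$ for a standard Brownian motion $\beta$. Hence $\tilde\PP_i(T_i\le t)=G(s_i(t))$, where $G$ is the distribution function of the first time at which $\beta(s)=\lambda+(\kappa-\frac12)s$. It is continuous and $G\le e^{-\lambda(2\kappa-1)}\le\varepsilon$. Thus
\[
\EE[B_i\mid W]=X_i(T)+\Delta_i,\qquad\Delta_i=\int_0^T\big(X_i(t)-X_i(T)\big)\,dG(s_i(t)).
\]

To cancel $\Delta_i$, take $\Gamma_i\in(0,\infty]$, independent of everything else, with
\[
\PP(\Gamma_i>s)=\frac{1-G(s)/\varepsilon}{1-G(s)}.
\]
The right side is continuous, nonnegative and nonincreasing, and equals $1$ at $s=0$. Let $T_i'=T_i\wedge\inf\{t:s_i(t)\ge\Gamma_i\}$, and let $B'$ be the Bernoulli sample obtained from $t_i=T_i'\wedge T$. Then $\tilde\PP_i(T_i'\le t)=G(s_i(t))/\varepsilon$, so~\eqref{eq:tilt} gives $\EE[B_i'\mid W]=X_i(T)+\Delta_i/\varepsilon$. Therefore $\EE[B-\varepsilon B'\mid W]=(1-\varepsilon)X(T)$.
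\end{proof}

\subsection{The walk}
We need a walk that satisfies the hypothesis of Lemma~\ref{lem:hidden} and ends at a sparse point. Put
\[
\Lambda=\log(2+k/n'),\quad\lambda=\min\{1,\sqrt{n'\Lambda/k}\},\quad\kappa=\frac{\log(e/\varepsilon)}\lambda,\quad d=n+3,\quad\ell=50\kappa d.
\]
Let $T=C_1\log(2+k/\ell)$ for a large constant $C_1$, and let $K=e^\lambda k+3\kappa dT+1$. Algorithm~\ref{alg} also uses a tolerance $\zeta\le\min\{1/100,1/(2K)\}$ and a step $h\le\zeta^2/(8\kappa)$ that divides $T$.

\begin{algorithm}
\caption{Constrained thinning}\label{alg}
\begin{algorithmic}[1]
\State $X\gets x$, $S\gets0$
\For{$t=0,h,\dots,T-h$}
\State $q_i\gets X_ie^{\lambda+\kappa S_i}$ for all $i$, and $I\gets\{i:\zeta<q_i<1-\zeta\}$
\State \textbf{if} $|I|\le\ell$ \textbf{then stop}
\State $\sigma_i\gets q_i^{-1/4}$ for $i\in I$
\State $P\gets$ the orthogonal projection onto the vectors $u$ supported in $I$ with
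\Statex \qquad\quad $A(\sigma\circ X\circ u)=0$ and $\sum\sigma_iX_iu_i=\sum q_i^{3/4}u_i=\sum q_i^{1/4}u_i=0$
\State Draw a standard Gaussian vector $g$, and put $\tau_i\gets1-P_{ii}$ for $i\in I$
\State $X_i\gets X_i\big(1+\sigma_i\sqrt h\,(Pg)_i\big)$ and $S_i\gets S_i+2h\sigma_i^2\tau_i$ for $i\in I$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\emph{Interpolation.} Extend each step to times $t+u$, $0\le u\le h$, by replacing $\sqrt h\,g$ with $W_{t+u}-W_t$ and $h$ with $u$. Let $q_i=X_ie^{\lambda+\kappa S_i}$ vary accordingly, while $I$, $\sigma$, $P$ and $\tau$ stay fixed. We \emph{abort}, freezing the whole process, if some $|X_i(t+u)/X_i(t)-1|$ reaches $\zeta/4$. Since $\sigma_i^2\le\zeta^{-1/2}$, this has probability at most
\[
2N(T/h)\exp\big(-\zeta^{5/2}/(32h)\big).
\]
Choose $h$ so that this is at most $\zeta$.

Within a step, $q_i$ changes by a factor in $[1-\zeta,1+\zeta]$. Hence every coordinate that is ever in $I$ satisfies $q_i\le1$ at all times. In the notation of Lemma~\ref{lem:hidden}, $v_i=\sigma_iX_i(t)/X_i(t+u)$ on $I$ while the process runs, and $v_i=0$ otherwise. Thus $v_i^2\le2\sigma_i^2$ and $s_i\le S_i$. The lemma gives~\eqref{eq:id} for $X(T)$. The process also preserves $AX$ and $\sum_iX_i$.

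\emph{Two potentials.} Put $Q=\sum_{i=1}^Nq_i$ and $R=\sum_{i\in I}\sqrt{q_i}$. Within the step that starts at $t$, It\^o's formula gives, for $i\in I$,
\begin{align*}
dq_i&=\omega_1\,q_i(t)^{3/4}(P\,dW)_i+2\omega_2\,\kappa\tau_i\sqrt{q_i(t)}\,du,\\
d\sqrt{q_i}&=\tfrac12\omega_3\,q_i(t)^{1/4}(P\,dW)_i+\big(\omega_4\,\kappa\tau_i-\tfrac18\omega_5(1-\tau_i)\big)du,
\end{align*}
where the factors $\omega_j$ depend on $i$ and $u$ and lie in $[1-\zeta,1+\zeta]$. There are $d$ constraints, so $\sum_{i\in I}\tau_i\le d$. The drift of $Q$ is therefore at most $3\kappa d$. As $|I|>\ell$, the drift of $R$ is at most
\[
2\kappa d-(|I|-d)/10\le-|I|/20.
\]
The set $I$ only shrinks, so the jumps of $R$ are downward.

By the last two constraints on $P$, the martingale parts of $Q$ and $R$ have quadratic variation at most $NT\zeta^2$. By Doob's inequality, with probability at least $1-\zeta-2NT\zeta^2$ there is no abort and both martingale parts stay in $[-1,1]$. On this event, while the process runs,
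\begin{equation}\label{eq:pot}
Q\le K,\qquad\frac1{20}\int_t^{t'}|I|\,du\le R(t)-R(t')+2\quad(t<t').
\end{equation}

\emph{The stopping time.} We have $|I|\ge\max\{\ell,R,R^2/K\}$, using $q_i\le1$ and Cauchy--Schwarz. Let $r\ge\ell$. By~\eqref{eq:pot}, once $R\le2r$, it takes time at most $40\min\{1,K/r\}$ for $R$ to reach $[0,r]$ or for the process to stop. Once $R\le\ell$, the process stops within time $40$. Summing over $r=2^j\ell$ bounds the total time by $40(\log_2(1+K/\ell)+4)$. Since $K/\ell\le3k/\ell+T+1$, this is less than $T$ when $C_1$ is large.

On our event the process therefore ends with $|I|\le\ell$. At most $K/(1-\zeta)\le K+1$ coordinates have $q_i\ge1-\zeta$. Hence all but
\[
K+1+\ell\le k+2\lambda k+Cn'\Lambda/\lambda
\]
coordinates of $X(T)$ are at most $\zeta$. If $\lambda<1$, this number is at most $k+C\sqrt{n'k\Lambda}$. If $\lambda=1$, then $k\le n'\Lambda$, which forces $k\le Cn'$, and the number is at most $k+Cn'$.

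\emph{The limit.} Let $\zeta\to0$ and take a subsequential limit in law of $(X(T),B,B')$, which takes values in a fixed compact set. The linear constraints and the laws of $B$ and $B'$ persist. So does~\eqref{eq:id}, tested against continuous functions of $X$. The limit has at most~\eqref{eq:count} nonzero entries almost surely.
\end{proof}

\subsection{Proof of the upper bound}
Split the atoms of $\mu$ into copies so that the vectors $x=k\mu$ below satisfy $x_i\le1/2$. Merging the copies afterwards does not increase the number of atoms. Define the seminorm $\|v\|'=\|\sum_iv_i(\delta_i-\mu)\|$, which equals $\|v-\mu\|$ on probability vectors.

\paragraph{The case $m\ge C_0n$.}
Here $C_0$ is a large integer. Put $\eta=\sqrt{n/m}\log(em/n)$, $\varepsilon=n/m$ and $k=\lfloor m(1-C_2\eta)\rfloor$. If first $C_2$ and then $C_0$ are large enough, then $k\ge m/2$ and~\eqref{eq:count} is at most $m$. Apply Proposition~\ref{prop:round} to $x=k\mu$, and set $w=X/k$. By~\eqref{eq:id}, $w$ is unbiased, and every seminorm $p$ satisfies
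\begin{equation}\label{eq:semi}
\EE\,p(X)\le\frac{1+\varepsilon}{1-\varepsilon}\,\EE\,p(B).
\end{equation}
A Bernoulli variable is below the Poisson variable of the same mean in convex order. So if $\mathcal N$ is Poisson with mean $k$, the monotonicity properties of $e_r$ give
\begin{equation}\label{eq:pois}
\EE\|B\|'\le\EE[\mathcal Ne_{\mathcal N}]\le e_m\,\EE\max\{\mathcal N,m\}\le(m+\sqrt k)\,e_m.
\end{equation}
Together these yield $\EE\|w-\mu\|\le(1+C\eta)e_m$.

\paragraph{The case $n<m<C_0n$.}
Put $r=m-n$. Now $\eta\ge c$, so it suffices to achieve the ratio $Cm/r$. If $r\le3$, let $w$ be a random vertex of the polytope of reductions with mean $\mu$. Then $\EE\|w-\mu\|\le\sum_i\mu_i\|\delta_i-\mu\|=e_1\le me_m$.

Let $r\ge4$. Apply the first case with $m_0=C_0n$ to obtain $w^0$, with $\EE\|w^0-\mu\|\le Ce_m$. Consider the seminorm $p(v)=\EE_\xi\|\xi\circ v\|'$. If $B''$ is an independent copy of $B$, the coordinates of $B-B''$ are independent, symmetric, and nonzero with probability $2x_i(1-x_i)\ge x_i$. Hence $\EE\,p(B)\le\EE\|B-B''\|'\le2\EE\|B\|'$. By~\eqref{eq:semi} and~\eqref{eq:pois},
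\begin{equation}\label{eq:sym}
\EE\,p(w^0)\le Ce_{m_0}\le Ce_m.
\end{equation}

Let $J$ be the support of $w^0$ and let $a=4m_0/r$. Using the standard inner product, run the sticky Brownian motion from $y=(1,\dots,1)$ in
\[
\Big\{y\in[0,a]^J:\ \sum_iy_i=|J|,\ w^0\circ y\text{ is a reduction}\Big\}.
\]
Use epochs of length $2a^2$, and stop after the first epoch that ends on a face of dimension at most $r/4$. Since $|y|^2\le am_0=a^2r/4$, Lemma~\ref{lem:sticky} shows that each epoch is the last with conditional probability at least $1/2$.

At the end, at most $r/4$ coordinates equal $a$, and at most $r/4+n+2$ lie strictly between $0$ and $a$. So $w=w^0\circ y$ is an unbiased reduction with at most $m$ atoms.

The increment $\Delta$ of an epoch satisfies $\|\Delta\|_\infty\le a$ and is below $\sqrt2\,ag$ in convex order. Theorem~\ref{th:BL} gives $\EE\|w^0\circ\Delta\|'\le Ca\,p(w^0)$, conditionally on the past. There are at most two epochs in expectation, so~\eqref{eq:sym} gives $\EE\|w-\mu\|\le Cae_m\le C(m/r)e_m$.\qed

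\subsection{Proof of the lower bounds}
Give $n$ atoms mass $t$ each, let the rows of $A$ be their indicators, and spread the remaining mass uniformly over many atoms. A reduction with at most $m$ atoms has a weight of at least $(1-nt)/(m-n)$. Use the maximum norm and let $t\to0$, $N\to\infty$. Then $\|\mu\|_\infty\to0$ and $e_m\to1/m$, so $\rho(n,m)\ge m/(m-n)$.

For the second bound, take $n+1$ groups of atoms with masses $s_j/m$, where $s_1=\dots=s_n=\lfloor m/(n+1)\rfloor$ and $s_0=m-ns_1$. Let $\mu$ be uniform within each group, and let the group sizes tend to infinity. The rows of $A$ are the indicators of groups $1,\dots,n$. Use the norm
\[
\|v\|=m\|v\|_\infty+\sum_{j=0}^n\big(\text{sum of the $s_j$ largest $|v_i|$ in group $j$}\big).
\]
Let $w$ be a reduction with $N_j$ atoms in group $j$, where $\sum_jN_j\le m$, and write $m\|w\|_\infty=1+\gamma$, so that $\gamma\ge0$. Then $N_j\ge(1-\gamma)s_j$, and hence
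\[
\sum_j(N_j-s_j)_+\le\sum_j(s_j-N_j)_+\le\gamma m.
\]
The $s_j$ largest weights in group $j$ sum to at least $(s_j/m)\min\{1,s_j/N_j\}$, which is at least $(s_j-(N_j-s_j)_+)/m$. Therefore $\|w\|\ge(1+\gamma)+(1-\gamma)=2$.

An independent sample has distinct points with probability tending to $1$. If $K_j$ denotes its binomial count in group $j$, then
\[
\EE\|\hat\mu_m\|\to2-\frac1m\sum_j\EE(K_j-s_j)_+\le2-\frac{cn\sqrt{s_1}}m\le2-c\sqrt{\frac nm}.
\]
Since $\|\mu\|\to0$, this completes the proof of Theorem~\ref{th:ratio}.\qed

\subsection{Discussion of results}
\paragraph{Computation.}
Let $\mu$ be uniform and $C_0n\le m\le N$. We count real arithmetic operations and Gaussian draws. Run Algorithm~\ref{alg} with $\zeta$ and $h$ sufficiently small inverse polynomials in $N$, stopping before any step whose relative size exceeds $\zeta/4$. Then recombine the coordinates that are at most $\zeta$ into $n+1$ atoms; enlarging $C_2$ leaves room for these. If more than $m$ atoms remain, recombine them all.

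After division by $k$, the result is always a reduction with at most $m$ atoms. By the proof of Proposition~\ref{prop:round}, its expected $\ell_1$ distance from $X(T)/k$ is at most $2N\zeta+2(\zeta+2NT\zeta^2)$, and $X(T)$ satisfies~\eqref{eq:semi}. Also $\|\delta_i-\mu\|\le Ne_1\le Nme_m$ for every seminorm. The ratio therefore grows by at most $1/N$, so the bound $1+C\eta$ is attained in polynomial time. Unbiasedness then holds up to an inverse polynomial error.

\paragraph{Gradient estimates.}
Match the gradient at $\theta_0$, and consider
\[
\|v\|=\sup_{\theta\in\Theta}\Big|\sum_iv_i\big(\nabla L_\theta(z_i)-\nabla L_{\theta_0}(z_i)\big)\Big|.
\]
Then $\|w-\mu\|$ is the largest error of $\nabla L^w$ on $\Theta$, while $\|\hat\mu_m-\mu\|$ is the largest error of the SVRG estimator~\cite{JZ} with batch size $m$. As $m/n\to\infty$, Carath\'eodory sampling is thus at least as accurate as SVRG at equal batch size, up to a factor $1+o(1)$. This holds for every $\Theta$ on which the gradients are bounded, and the loss need not be convex.

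\section{Nonlinear Statistics and Dependent Samples}\label{sec:local}
So far the matched statistics were linear in the sample, and the sampled points were independent. We now remove both assumptions. Let $(\Omega,\mathsf d)$ be a finite metric space, for example the set of minibatches with the Hamming distance. A law $\pi$ on $\Omega$ is \emph{$\sigma$-concentrated} if
\[
\EE_\pi e^{t(f-\EE_\pi f)}\le e^{\sigma^2t^2/2}\qquad\text{for all $t\in\R$ and all $1$-Lipschitz $f$.}
\]

\begin{theorem}\label{th:local}
Let $\pi$ be $\sigma$-concentrated and let $F:\Omega\to\R^n$ be any function. There is a random pair $(Z,Y)$ in $\Omega^2$ with $Z\sim\pi$ such that
\[
\EE[F(Z)\mid Y]=\EE F(Z),\qquad\EE\,\mathsf d(Z,Y)\le2\sigma\sqrt{2n\log2}.
\]
Consequently, $\pi$ is a mixture of measures with at most $n+1$ atoms, each of which integrates $F$ exactly, and whose mean distance to a suitable centre obeys this bound on average.
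\end{theorem}

We use the theorem of Yao and Yao~\cite{YY,Leh} in the following form. For a probability measure on $\R^n$ with a continuous positive density, there are a point $\lambda_0$ and a partition into $2^n$ cells of equal probability such that every closed half-space containing $\lambda_0$ contains a cell.

\begin{proof}
Assume $\EE_\pi F=0$. Minimizing $\EE\,\mathsf d(Z,Y)$ subject to $Z\sim\pi$ and $\EE[F(Z)1_{Y=y}]=0$ for all $y$ is a linear program. It is feasible, since $Y$ may be constant. By duality, its value is
\[
v^\star=\EE_\pi\min_{y\in\Omega}\big[\mathsf d(Z,y)+\langle\lambda(y),F(Z)\rangle\big]
\]
for some $\lambda:\Omega\to\R^n$.

Fix $\eta>0$ and $\delta\in(0,1)$. Apply the Yao--Yao theorem to the law of $\lambda(Z')+\eta g$, where $Z'\sim\pi$ and $g$ is an independent standard Gaussian vector. Choose $r$ with $\PP(|g|>r)\le\delta2^{-n}$. Let $S_a$ be the set of $y$ for which $\lambda(y)$ is within distance $\eta r$ of cell $a$. Then $\pi(S_a)\ge(1-\delta)2^{-n}$.

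For each $z$, some cell $a$ lies in $\{u:\langle u-\lambda_0,F(z)\rangle\le0\}$. Take $y$ to be the point of $S_a$ nearest to $z$. The term $\langle\lambda_0,F(Z)\rangle$ has mean zero, so
\[
v^\star\le\EE_\pi\max_af_a+\eta r\,\EE_\pi|F|,\qquad f_a=\mathsf d(\cdot,S_a).
\]
Each $f_a$ is $1$-Lipschitz and vanishes on $S_a$. The lower tail bound from concentration gives $\pi(S_a)\le\exp(-(\EE f_a)^2/(2\sigma^2))$, and hence
\[
\EE f_a\le\sigma\sqrt{2\log\big(2^n/(1-\delta)\big)}.
\]
The usual bound for a maximum of subgaussian variables gives $\EE\max_a(f_a-\EE f_a)\le\sigma\sqrt{2n\log2}$. Let $\eta\to0$ and then $\delta\to0$.

For the last assertion, decompose each conditional law of $Z$ into vertices of its polytope of reductions, and keep $Y$ as the centre.
\end{proof}

\paragraph{Minibatches.}
For $k$ independent draws and the Hamming distance, $\sigma^2=k/4$ by the bounded differences inequality. The radius is then at most $\sqrt{2nk\log2}$. One also has $\sigma^2=O(k)$ for $k$ steps of a Markov chain with a fixed contraction rate in total variation~\cite{Mar}. The same holds for strongly Rayleigh laws on $k$-sets~\cite{PP}, which include sampling without replacement and determinantal samples of fixed size.

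Let $\hat\mu_Z$ be the empirical measure of the batch $Z$, and put $w=\EE[\hat\mu_Z\mid Y]$. Then $\EE\psi(w)\le\EE\psi(\hat\mu_Z)$ for every convex $\psi$. The expected mass of $w$ outside the $k$ points of $Y$ is $O(\sqrt{n/k})$. The matched statistic $F$ may be the batch gradient, a Newton step computed from the batch, or the last iterate of $k$ steps of SGD.

\paragraph{Optimality.}
Let $Z$ consist of $k\ge n$ independent signs. Split them into $n$ blocks of nearly equal size, and let $F_j$ be the block sums. If $\EE[F(Z)\mid Y]=0$, Jensen's inequality gives $\EE|F_j(Y)|\le\EE|F_j(Z)-F_j(Y)|$. Hence $\EE|F_j(Z)|\le2\EE|F_j(Z)-F_j(Y)|$, and
\[
\EE\,\mathsf d(Z,Y)\ge\frac12\sum_j\EE|F_j(Z)-F_j(Y)|\ge\frac14\sum_j\EE|F_j(Z)|\ge c\sqrt{nk}.
\]

\section{Summary}
A reduced measure can match $n$ expectations exactly and still approximate all others at sampling rates. With $n+k$ atoms it attains the Maurey rate of $k$ samples. With $m\gg n$ atoms it is asymptotically at least as accurate as $m$ independent points from the same data, in every seminorm. For arbitrary statistics of a concentrated sample of size $k$, exactness costs $O(\sqrt{nk})$ changed points.

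Several questions remain. We have not shown that $n+k$ atoms always give error $O(e_k(\mu))$. Theorem~\ref{th:ratio} gives this for $k\ge cn$, while for smaller $k$ Theorem~\ref{th:maurey} uses the worst-case rates $M_r$. A factor $\log(em/n)$ separates the second-order terms in Theorem~\ref{th:ratio}. Theorem~\ref{th:local} provides no efficient algorithm, and its averaged measure is only approximately sparse. Finally, we have not optimized or tested the running time of Algorithm~\ref{alg}.

\begin{thebibliography}{99}
\small
\bibitem{Ban} N.~Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019. arXiv:1811.01597.
\bibitem{BL} W.~Bednorz and R.~Lata\l a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{BM} W.~Bednorz and R.~Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50, 2022.
\bibitem{BNT} F.~B\v el\'ik, A.~Narayan and J.~Turnage. Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares. arXiv:2609.09506.
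\bibitem{CP} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 1988.
\bibitem{COA} F.~Cosentino, H.~Oberhauser and A.~Abate. Carath\'eodory sampling for stochastic gradient descent. arXiv:2006.01819.
\bibitem{DT} J.-C.~Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 2004.
\bibitem{EL} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, 2014.
\bibitem{Erc} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228.
\bibitem{Gro} M.~Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{HOL} S.~Hayakawa, H.~Oberhauser and T.~Lyons. Positively weighted kernel quadrature via subsampling. \emph{NeurIPS}, 2022. arXiv:2107.09597.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
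\bibitem{Leh} J.~Lehec. On the Yao--Yao partition theorem. \emph{Arch. Math.} 92, 2009.
\bibitem{LL} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22, 2012.
\bibitem{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{Mar} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
\bibitem{Mau} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{NSU} S.~Neumayer, M.~Sch\"afer and T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
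\bibitem{PP} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} 23, 2014.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RR} V.~Reis and T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614.
\bibitem{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd edition. Springer, 2021.
\bibitem{Tch} V.~Tchakaloff. Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bull. Sci. Math.} 81, 1957.
\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{YY} A.~C.~Yao and F.~F.~Yao. A general approach to $d$-dimensional geometric queries. \emph{STOC}, 1985.
\end{thebibliography}

\end{document}
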